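\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GUE}{\mathrm{GUE}}
\newcommand{\UG}{\mathrm{UGauss}}
\newcommand{\DG}{\mathrm{DiagGauss}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\h}[1]{\boldsymbol{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tesc}{t_{\mathrm{escape}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
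\newtheorem{definition}{Definition}
\newtheorem{result}{Result}

\title{A short proof of the complexity jump for unitary evolutions generated by Gaussian random Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Kotowski, Oszmaniec and Horodecki on the circuit complexity of $\exp(-itH)$, where $H$ is a $d\times d$ GUE matrix or a diagonal Gaussian matrix conjugated by a Haar random unitary. The proof rests on computing the norm of one commutator in two bases. It uses neither concentration of measure on the unitary group nor the semicircle law, and it gives a stronger bound. For a finite gateset $\G$, accuracy $0<\vep\le 1/2$ and each fixed time $t\ge16\vep$, with probability $1-O(1/d)$ the complexity is at least a constant times $d^2\log(\min\{1,t/8\}/\vep)/\log|\G|$. The earlier bound was of order $\vep^2d^2/\log|\G|$ and required $\vep\gtrsim d^{-1/4}$. We also obtain the corresponding bounds, with $d$ in place of $d^2$, for states evolving under these ensembles and for diagonal Gaussian Hamiltonians.
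\end{abstract}

\section{Introduction}

The circuit complexity of a unitary counts the elementary gates required to implement it within a prescribed error. Counting shows that almost all unitaries have very high complexity, but it is much harder to locate such unitaries along a given dynamics. Brown and Susskind \cite{BS} conjectured that for a chaotic many-body Hamiltonian $H$ the complexity of $U_t=\exp(-itH)$ increases linearly for an exponentially long time.

Much of the rigorous progress concerns random circuits, for which growth has been established both for exact complexity \cite{HFKEY} and for approximate complexity \cite{BCHKP,CHHLMT,Li}. For generic local time-independent Hamiltonians, exponentially large state complexity at late times was recently proved in \cite{LPC}. Another approach gives up locality and draws $H$ from a random matrix ensemble, such as the Gaussian Unitary Ensemble (GUE). Complexity in this model was studied through frame potentials in \cite{CHLY}.

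Kotowski, Oszmaniec and Horodecki \cite{KOH} proved that the complexity of a GUE evolution jumps. At accuracy $\vep$ and in dimension $d$, it is zero up to a time of order $\vep$. Their main theorem \cite[Theorem 4.9]{KOH} states that for $d^{-1/4}\lesssim\vep<1/2$ and any fixed $t>C\vep$, it is with high probability at least of order $\vep^2d^2/\log|\G|$, where $\G$ is the gateset. The theorem also covers Hamiltonians with independent Gaussian eigenvalues and a Haar random eigenbasis.

Their proof, the only one we know of, divides circuits into two classes. For a circuit far from the identity, it estimates the expected distance to a random maximal torus, bounds a Lipschitz constant and applies concentration of measure on the unitary group. For circuits near the identity, it follows $\tr U_t$ down to times of order $\vep$. This step uses the G\"otze--Tikhomirov rate of convergence of the GUE density to the semicircle \cite{GT}, properties of a Bessel function and a variance bound.

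In this work we treat all circuits in the same way, using two observations.
\begin{enumerate}[(i)]
\item A unitary close to a circuit $G$ is nearly diagonal in the eigenbasis of $G$. For a Haar conjugated matrix, the probability of being nearly diagonal is bounded by an explicit Gaussian integral, by one application of Jensen's inequality.
\item If $U_t$ is close to $G$, then $U_{mt}$ is close to $G^m$. Hence the spectrum has to be examined only at times $t\ge4$, and there the crude bound $|\tr U_t|\le d/2$ is enough.
\end{enumerate}

\subsection*{Significance of the proof}

Besides unitary invariance, the only fact from random matrix theory that we quote is the textbook formula for the one- and two-point functions of the GUE, which \cite{KOH} also uses. Concentration of measure, the semicircle law with its rate, the Bessel function and the division into two classes are no longer needed. The argument also removes the factor $\vep^2$ and, for $t\ge8$, gives the scaling $\log(1/\vep)$. Both improvements are posed as open problems in \cite[Section 3]{KOH}.

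Several ingredients are borrowed. From \cite{KOH} we keep the union bound in the Hilbert--Schmidt metric, the separation of the eigenbasis from the spectrum, and the use of Chebyshev's inequality with $\Var\tr U_t\le d$, whose short proof we repeat. Comparing Haar and Gaussian matrices by Jensen's inequality is a known device. The closest instance we know is due to Tropp \cite{Tropp}, who combines the QR decomposition with a random permutation. Angel and Schechtman \cite{AS} use a randomly ordered diagonal matrix to average a Hilbert--Schmidt norm in a commutator problem. The identity \eqref{eq:derivative} for Hermite functions is classical, see e.g.\ \cite{HT}. Our contribution is the commutator inequality of Lemma \ref{lm:comparison}, which we have not seen elsewhere, and its combination with (ii).

\medskip
\noindent\textbf{Structure of the paper:} Section \ref{sec:prelim} fixes notation and Section \ref{sec:overview} states the results. The whole proof of the main theorem runs from Lemma \ref{lm:comparison} to Theorem \ref{th:main}. The rest of Section \ref{sec:unitary} and Section \ref{sec:states} treat the companion results on short times, diagonal Hamiltonians and states.

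\section{Preliminaries}\label{sec:prelim}

We work on $\C^d$ with $d\ge2$, and logarithms are natural. A unitary $U$ defines the channel $\h U(\rho)=U\rho U^\dagger$, and a unit vector $\ket\psi$ defines the state $\psi=\ket\psi\bra\psi$. We use the distances
\[
\D_\diamond(\h U,\h G)=\|\h U-\h G\|_\diamond,\qquad
\D_\HS(\h U,\h G)=\min_{|z|=1}\|U-zG\|_\HS,\qquad
\D(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2}.
\]
The last one equals $\frac12\|\psi-\phi\|_1$, and it is also the Euclidean distance from $\ket\psi$ to the line $\C\ket\phi$. Applying $\h U$ and $\h G$ to half of a maximally entangled state gives two states with overlap $z=\tr(G^\dagger U)/d$. For this $z$ we have $|z|\le1$ and
\begin{equation}\label{eq:diamond}
\|U-zG\|_\HS=\sqrt{d(1-|z|^2)}\le\tfrac12\sqrt d\;\D_\diamond(\h U,\h G).
\end{equation}

A gateset $\G$ is any finite set of at least two unitary channels. For real $k$, let $\G^{\le k}$ be the set of products of at most $k$ gates, where the empty product is the identity $\h I$. Then $|\G^{\le k}|\le2|\G|^k$.

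\begin{definition}[Unitary complexity]
The complexity $C_\vep(\h U)$ is the least integer $k\ge0$ such that $\D_\diamond(\h U,\h G)\le\vep$ for some $\h G\in\G^{\le k}$, and is $\infty$ if no such $k$ exists. Using the condition $\D_\HS(\h U,\h G)\le\vep\sqrt d$ instead defines $C^{\HS}_{\vep\sqrt d}(\h U)$.
\end{definition}

\begin{definition}[State complexity]
Fix a pure reference state $\psi_0$. The complexity $C_\vep(\psi)$ is defined in the same way by the condition $\D(\psi,\h G(\psi_0))\le\vep$.
\end{definition}

\noindent\textbf{Setting:} We put $U_t=\exp(-itH)$ and $\psi_t=\h U_t(\psi_0)$. The ensembles of Hamiltonians are normalized as in \cite{KOH}.

\begin{definition}[Gaussian Unitary Ensemble]
A Hermitian matrix $Y$ has law $\GUE(d,1)$ if the entries $Y_{ij}$, $i\le j$, are independent centered Gaussians with $\E|Y_{ij}|^2=1$, real for $i=j$ and standard complex for $i<j$. The law of $Y/\sqrt d$ is denoted by $\GUE(d)$.
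\end{definition}

\begin{definition}[I.i.d.\ Gaussian ensembles]
$\DG(d)$ is the law of a diagonal matrix $D$ with independent standard real Gaussian entries. $\UG(d)$ is the law of $VDV^\dagger$, where $V$ is a Haar random unitary independent of $D$.
\end{definition}

The laws $\GUE(d)$ and $\UG(d)$ are invariant under unitary conjugation. We will use the following consequence of such invariance. If $D$ is the diagonal matrix of eigenvalues of $H$, listed in uniformly random order, and $V$ is an independent Haar random unitary, then $VDV^\dagger$ has the same law as $H$.

\section{Overview of results}\label{sec:overview}

Throughout the paper $0<\vep\le1/2$. The lower bounds concern times $t\ge16\vep$ and are expressed through
\begin{equation}\label{eq:r}
r=r(\vep,t):=\vep\max\{1,8/t\}\le\tfrac12 .
\end{equation}
Thus $\log(1/r)\ge\log2$ at all these times, and $r=\vep$ once $t\ge8$. Each statement below holds with probability $1-O(1/d)$, with an absolute implied constant. The numbering follows \cite{KOH}.

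\begin{result}[Complexity jump for GUE evolutions]\label{res:gue}
Let $H\sim\GUE(d)$ and $\tesc=\vep/16$.
\begin{enumerate}[(a)]
\item $C_\vep(\h U_t)=0$ for all $t\in[0,\tesc]$.
\item For each fixed $t\ge16\vep$,
\begin{equation}\label{eq:result}
C_\vep(\h U_t)\ge\frac{d^2\log(1/r)}{25\log|\G|}.
\end{equation}
\end{enumerate}
\end{result}

\begin{result}[Random basis i.i.d.\ Gaussian Hamiltonians]\label{res:iid}
Let $H\sim\UG(d)$ and $\tesc=\vep/(4\sqrt{\log d})$. Then (a) and (b) of Result \ref{res:gue} hold.
\end{result}

\begin{result}[Diagonal i.i.d.\ Gaussian Hamiltonians]\label{res:diag}
Let $H\sim\DG(d)$ and $\tesc=\vep/(4\sqrt{\log d})$. Then (a) holds, and for each fixed $t\ge16\vep$ we have $C_\vep(\h U_t)\ge d\log(1/r)/(2\log|\G|)$.
\end{result}

\begin{result}[States]\label{res:states}
Let $H$ and $\tesc$ be as in Result \ref{res:gue} or Result \ref{res:iid}. Then $C_\vep(\psi_t)=0$ for all $t\in[0,\tesc]$, and for each fixed $t\ge16\vep$ we have $C_\vep(\psi_t)\ge d\log(1/r)/(2\log|\G|)$.
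\end{result}

The statements about short times are Proposition \ref{prop:trivial}. The lower bounds follow by taking $k$ equal to the claimed bound in \eqref{eq:main}, Theorem \ref{th:diag} and Theorem \ref{th:states}, respectively. The lower bound in Result \ref{res:diag} was previously known only after a constant time.

\begin{remark}[The main theorem of \cite{KOH}]\label{rm:full}
Theorem 4.9 of \cite{KOH} asserts that, for both invariant ensembles, $c(\delta)d^{-1/4}<\vep<1/2$ and $t>C\vep$,
\[
\Pp\left(C^{\HS}_{\vep\sqrt d}(\h U_t)>\frac{C'\vep^2d^2-\log(1/\delta)}{\log|\G|}\right)>1-\delta,
\]
with absolute constants $C,C'$. This follows from Theorem \ref{th:main} with $C=16$, $C'=1/25$ and $c(\delta)=(2/\delta)^{1/4}$. Indeed, the hypothesis on $\vep$ then forces $d>32/\delta$, and $\log(1/r)\ge\log2>\vep^2$.
\end{remark}

\subsection*{Open problems}

As in \cite{KOH}, the lower bounds hold at each fixed time. They cannot hold at all times simultaneously, because $U_t$ is recurrent, and we do not determine how long high complexity persists. For the i.i.d.\ ensembles, the size of the diamond norm complexity between the times $\vep/\sqrt{\log d}$ and $\vep$ remains open. Finally, our $d^2$ bound uses exact unitary invariance, so local Hamiltonians require other ideas.

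\subsection*{Overview of proofs and techniques}

Write $U_t=VAV^\dagger$, with $A$ diagonal and $V$ Haar random and independent of $A$. We first show that if $|\tr A|\le d/2$, then every Hilbert--Schmidt ball of radius $r\sqrt d$ has probability at most $r^{3d^2/64}$, wherever its center lies. Next, an integration by parts and Chebyshev's inequality show that the condition on the trace is likely to hold when $t\ge4$. Earlier times are reduced to this case by taking a power, which enlarges the error from $\vep$ to at most $r$. A union bound over circuits finishes the proof.

\section{Unitary complexity}\label{sec:unitary}

\subsection{Avoiding a fixed unitary by a random conjugation}

For a matrix $M$ let $\off(M)=\sum_{i\ne j}|M_{ij}|^2$.

\begin{lemma}\label{lm:comparison}
Let $A=\diag(a_1,\dots,a_d)$ and let $V$ be Haar random. For every $s\ge0$,
\[
\E\exp\bigl(-s(d+1)\off(VAV^\dagger)\bigr)\le\prod_{i<j}\frac1{1+s|a_i-a_j|^2}.
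\]
\end{lemma}

\begin{proof}
Let $\Lambda=\diag(x_1,\dots,x_d)$ list the eigenvalues of an auxiliary $\GUE(d,1)$ matrix in uniformly random order, independently of $V$. Then $X=V^\dagger\Lambda V$ has law $\GUE(d,1)$. Since $V[X,A]V^\dagger=[\Lambda,VAV^\dagger]$, the quantity $Q=\frac12\|[X,A]\|_\HS^2$ has two expressions:
\begin{equation}\label{eq:twobases}
Q=\sum_{i<j}|a_i-a_j|^2\,|X_{ij}|^2=\frac12\sum_{i\ne j}(x_i-x_j)^2\,|(VAV^\dagger)_{ij}|^2 .
\end{equation}
The order of the eigenvalues is random, so for $i\ne j$
\[
\E(x_i-x_j)^2=\frac{\E\bigl[2d\tr (X^2)-2(\tr X)^2\bigr]}{d(d-1)}=\frac{2d^3-2d}{d(d-1)}=2(d+1).
\]
The second expression in \eqref{eq:twobases} therefore gives $\E[Q\mid V]=(d+1)\off(VAV^\dagger)$. By Jensen's inequality, $\E e^{-s\E[Q\mid V]}\le\E e^{-sQ}$. In the first expression the $|X_{ij}|^2$ are independent exponential variables of mean $1$, so $\E e^{-sQ}$ is the stated product.
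\end{proof}

\begin{proposition}\label{prop:ball}
Let $A$ be a diagonal unitary with $|\tr A|\le d/2$ and let $V$ be Haar random. For every unitary $G$ and every $0<r\le1/2$,
\[
\Pp\Bigl(\min_{z\in\C}\|VAV^\dagger-zG\|_\HS\le r\sqrt d\Bigr)\le r^{3d^2/64}.
\]
\end{proposition}

\begin{proof}
By invariance of the Haar measure we may assume that $G$ is diagonal. The event then implies $\off(VAV^\dagger)\le r^2d$. The numbers $|a_i-a_j|^2$ lie in $[0,4]$ and satisfy
\[
\sum_{i<j}|a_i-a_j|^2=d^2-|\tr A|^2\ge\tfrac34d^2 .
\]
For $y\in[0,4]$ and $s\ge0$, Bernoulli's inequality gives $1+sy\ge(1+4s)^{y/4}$. Hence, by Markov's inequality and Lemma \ref{lm:comparison},
\[
\Pp\bigl(\off(VAV^\dagger)\le r^2d\bigr)\le e^{sr^2d(d+1)}\,(1+4s)^{-3d^2/16}.
\]
Choose $s$ so that $1+4s=1/r$. Then $sr^2=r(1-r)/4\le1/16$, and $d(d+1)\le\frac32d^2$, so the right-hand side is at most $(\sqrt e\,r)^{3d^2/16}$. Finally $\sqrt e\le2^{3/4}\le r^{-3/4}$.
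\end{proof}

\subsection{Leaving the neighborhood of the identity}

The next lemma is all that the lower bound needs to know about the spectrum. For a complex random variable we write $\Var Z=\E|Z-\E Z|^2$.

\begin{lemma}\label{lm:trace}
Let $H\sim\GUE(d)$ or $H\sim\UG(d)$. For every $t>0$,
\[
|\E\tr U_t|\le d/t,\qquad\Var\tr U_t\le d .
\]
In particular, $\Pp(|\tr U_t|>d/2)\le16/d$ for $t\ge4$.
\end{lemma}

\begin{proof}
The last claim follows from the first two by Chebyshev's inequality. For $\UG(d)$ the trace is a sum of $d$ independent variables of modulus $1$ and mean $e^{-t^2/2}\le1/t$, which gives both bounds.

For the GUE, let $\Psi_k(x)=(\sqrt{2\pi}\,k!)^{-1/2}h_k(x)e^{-x^2/4}$, where $h_k$ is the monic Hermite polynomial for the weight $e^{-x^2/2}$. These functions are orthonormal and satisfy the ladder relation $2\Psi_k'=\sqrt k\,\Psi_{k-1}-\sqrt{k+1}\,\Psi_{k+1}$. Put $K(x,y)=\sum_{k=0}^{d-1}\Psi_k(x)\Psi_k(y)$. The standard formulas for the eigenvalues $x_i$ of $\sqrt d\,H$ \cite[Section 3.2.1]{AGZ} say that, for bounded measurable $f$ and $g$,
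\begin{align*}
\E\sum_if(x_i)&=\int f(x)K(x,x)\,dx,\\
\E\sum_{i\ne j}g(x_i,x_j)&=\iint g(x,y)\bigl(K(x,x)K(y,y)-K(x,y)^2\bigr)\,dx\,dy .
\end{align*}
Take $f(x)=e^{-itx/\sqrt d}$, so that $\tr U_t=\sum_if(x_i)$. By the ladder relation, the sum $\sum_{k<d}2\Psi_k\Psi_k'$ telescopes:
\begin{equation}\label{eq:derivative}
\bigl(K(x,x)\bigr)'=-\sqrt d\,\Psi_{d-1}(x)\Psi_d(x).
\end{equation}
Integration by parts and the Cauchy--Schwarz inequality now give
\[
|\E\tr U_t|=\frac dt\,\Bigl|\int f\,\Psi_{d-1}\Psi_d\Bigr|\le\frac dt .
\]
For the variance, take $g(x,y)=f(x)\overline{f(y)}$, as in \cite[Appendix A]{KOH}:
\[
\Var\tr U_t=d-\iint f(x)\overline{f(y)}K(x,y)^2\,dx\,dy=d-\sum_{k,l<d}\Bigl|\int f\,\Psi_k\Psi_l\Bigr|^2\le d.\qedhere
\]
\end{proof}

For $t\ge16\vep$ put $m=\lceil4/t\rceil$. Since $m\le\max\{1,8/t\}$, we have
\begin{equation}\label{eq:m}
mt\ge4,\qquad m\vep\le r\le\tfrac12,
\end{equation}
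where from now on $r$ is given by \eqref{eq:r}.

\begin{theorem}[Main theorem]\label{th:main}
Let $H\sim\GUE(d)$ or $H\sim\UG(d)$, let $0<\vep\le1/2$ and let $t\ge16\vep$. For every $k$,
\begin{equation}\label{eq:main}
\Pp\bigl(C^{\HS}_{\vep\sqrt d}(\h U_t)\le k\bigr)\le\frac{16}d+2|\G|^k\,r^{3d^2/64}.
\end{equation}
In particular, if $0<\delta\le1$ and $d\ge32/\delta$, then
\begin{equation}\label{eq:k}
\Pp\bigl(C^{\HS}_{\vep\sqrt d}(\h U_t)>k\bigr)>1-\delta
\qquad\text{for}\qquad
k=\frac1{\log|\G|}\left(\frac{d^2}{25}\log\frac1r-\log\frac1\delta\right).
\end{equation}
Both statements also hold for the diamond norm complexity $C_{2\vep}(\h U_t)$, and hence for $C_\vep(\h U_t)$.
\end{theorem}

\begin{proof}
Suppose that $C^{\HS}_{\vep\sqrt d}(\h U_t)\le k$ or $C_{2\vep}(\h U_t)\le k$. Then there are $\h G\in\G^{\le k}$ and $|z|\le1$ with $\|U_t-zG\|_\HS\le\vep\sqrt d$, in the second case by \eqref{eq:diamond}. From
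\[
U_t^m-(zG)^m=\sum_{j=0}^{m-1}U_t^j\,(U_t-zG)\,(zG)^{m-1-j}
\]
and \eqref{eq:m} we get $\|U_{mt}-z^mG^m\|_\HS\le r\sqrt d$.

Write $H=VDV^\dagger$ with $V$ Haar random and independent of $D$. Then $U_{mt}=VAV^\dagger$ with $A=e^{-imtD}$. By Lemma \ref{lm:trace}, $|\tr A|\le d/2$ except with probability $16/d$. Condition on such a $D$, apply Proposition \ref{prop:ball} to $G^m$, and sum over the at most $2|\G|^k$ circuits. This proves \eqref{eq:main}.

For \eqref{eq:k}, the first term in \eqref{eq:main} is at most $\delta/2$. The second equals $2\delta\,r^{11d^2/1600}$, which is less than $\delta/2$ because $r\le1/2$ and $d\ge32$.
\end{proof}

The other side of the jump is a bound on the norm of $H$. The argument is that of \cite[Proposition 4.10]{KOH}, with different constants and failure probabilities.

\begin{proposition}\label{prop:trivial}
Let $\tesc$ be as in Results \ref{res:gue}--\ref{res:diag}. Then $C_\vep(\h U_t)=C_\vep(\psi_t)=0$ for all $t\in[0,\tesc]$, except with probability at most $2e^{-3d}$ for $\GUE(d)$ and at most $2/d$ for the i.i.d.\ ensembles.
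\end{proposition}

\begin{proof}
We have $2\D(\psi_t,\psi_0)\le\D_\diamond(\h U_t,\h I)\le2\|U_t-I\|_\infty\le2t\|H\|_\infty$. For the i.i.d.\ ensembles, a union bound gives $\Pp(\|H\|_\infty>2\sqrt{\log d})\le2d\,e^{-2\log d}=2/d$. For the GUE, take a $1/4$-net of the unit sphere of $\C^d$ with at most $9^{2d}$ points. Then $\|H\|_\infty\le2\max|\bra vH\ket v|$, with the maximum over the net. Each $\bra vH\ket v$ is a centered Gaussian of variance $1/d$, so $\Pp(\|H\|_\infty>8)\le2\cdot81^de^{-8d}\le2e^{-3d}$.
\end{proof}

\subsection{Gaussian Hamiltonians in a fixed basis}

Passing from $t$ to $mt$ also handles the diagonal model.

\begin{theorem}\label{th:diag}
Let $H\sim\DG(d)$, $0<\vep\le1/2$ and $t\ge16\vep$. For every $k$,
\[
\Pp\bigl(C_\vep(\h U_t)\le k\bigr)\le2|\G|^k\,r^{d-1}.
\]
\end{theorem}

\begin{proof}
It suffices to show that $\h U_t$ lies in a given diamond norm ball of radius $\vep$ with probability at most $r^{d-1}$. We may assume that the ball contains the channel of some diagonal unitary $W$, which we fix. If $\h U_t$ is in the ball, then $\D_\diamond(\h U_{mt},\h W^m)\le2m\vep\le2r$. Write $H=\diag(\lambda_1,\dots,\lambda_d)$ and $W^m=\diag(w_1,\dots,w_d)$. Applying both channels to $(\ket1+\ket j)/\sqrt2$ and computing the trace norm of the difference gives
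\[
\bigl|e^{-imt(\lambda_j-\lambda_1)}-w_j/w_1\bigr|\le2r,\qquad j=2,\dots,d .
\]
Given $\lambda_1$, these $d-1$ events are independent. Each confines $mt\lambda_j$ modulo $2\pi$ to an arc of length $4\arcsin r\le4\pi r/3$. Since $mt\ge4$, the Fourier series of the density of $mt\lambda_j$ modulo $2\pi$ is bounded by $\frac1{2\pi}\sum_{l\in\mathbb Z}e^{-8l^2}<\frac3{4\pi}$. Each event therefore has conditional probability at most $r$.
\end{proof}

\section{State complexity}\label{sec:states}

For states, the exact measure of a spherical cap takes the place of Proposition \ref{prop:ball}. Recall that for a uniformly random unit vector $\xi\in\C^N$, the weights $p_j=|\xi_j|^2$ are uniformly distributed on the simplex. In particular,
\begin{equation}\label{eq:simplex}
\E p_j=\frac1N,\qquad\E p_ip_j=\frac{1+\delta_{ij}}{N(N+1)},\qquad\Pp(1-p_1\le x)=x^{N-1}\quad(0<x\le1).
\end{equation}

\begin{theorem}\label{th:states}
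Let $H\sim\GUE(d)$ or $H\sim\UG(d)$, let $0<\vep\le1/2$ and let $t\ge16\vep$. For every $k$,
\[
\Pp\bigl(C_\vep(\psi_t)\le k\bigr)\le\frac{32}d+2|\G|^k\,r^{d-2}.
\]
\end{theorem}

\begin{proof}
We first show that the state has moved away from $\psi_0$. Write $H=VDV^\dagger$ as before, with eigenvalues $\lambda_j$. Then
\[
\alpha:=\bra{\psi_0}U_{mt}\ket{\psi_0}=\sum_jp_je^{-imt\lambda_j},\qquad p_j=|\bra jV^\dagger\ket{\psi_0}|^2 .
\]
By \eqref{eq:simplex} and Lemma \ref{lm:trace},
\[
|\E\alpha|=\frac{|\E\tr U_{mt}|}d\le\frac14,\qquad
\E|\alpha|^2=\frac{d+\E|\tr U_{mt}|^2}{d(d+1)}\le\frac2d+|\E\alpha|^2 .
\]
By Chebyshev's inequality, $|\alpha|\le1/2$ except with probability $32/d$. Put $b=\D(\psi_t,\psi_0)$. The triangle inequality gives $\sqrt{1-|\alpha|^2}=\D(\psi_{mt},\psi_0)\le mb$. Hence $b\ge\sqrt3/(2m)$ except with probability $32/d$.

Condition on such a value of $b$, and let $P=I-\psi_0$. The law of $PU_t\ket{\psi_0}$ is invariant under all unitaries that fix $\ket{\psi_0}$. Thus $PU_t\ket{\psi_0}=b\ket\xi$, with $\ket\xi$ uniform on the unit sphere of the $(d-1)$-dimensional range of $P$.

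Fix a pure state $\phi$, and a unit vector $\ket v$ in the range of $P$ with $P\ket\phi\in\C\ket v$. If $\D(\psi_t,\phi)\le\vep$, then $U_t\ket{\psi_0}$ is within $\vep$ of the line $\C\ket\phi$. Applying $P$, we see that $b\ket\xi$ is within $\vep$ of $\C\ket v$, so by \eqref{eq:m}
\[
1-|\langle v|\xi\rangle|^2\le\vep^2/b^2\le\tfrac43r^2\le r .
\]
By \eqref{eq:simplex} with $N=d-1$, this has conditional probability at most $r^{d-2}$. A union bound over $\phi=\h G(\psi_0)$, $\h G\in\G^{\le k}$, completes the proof.
\end{proof}

\end{document}
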